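# The Margin Law: When Global-Reference Regularization Reverses Federated Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

FoRA limits client drift by penalizing the squared distance between the logits of the local and broadcast models on each client's data. We ask when this reference preserves the ability to fit separable data, and answer in FoRA's fixed-tangent model with logistic loss. Suppose that clients reweight a common dataset by factors $1\pm\varepsilon$. Let $\theta=\eta\lambda H$ be the product of step size, reference strength and number of local steps. We prove that the critical separation margin is $\varepsilon^2\min\{\theta,\sqrt\theta\}$, up to absolute constants. Above it, the loss decays as $O(1/t)$, globally when $\eta H$ is below a constant and from low-loss initializations for every $\eta H$. Below it, training can take an almost perfect model to arbitrarily high loss. On four separable points in the plane, the reference can make the global model eventually misclassify every example, from every initialization. With strictly convex losses, it can make two nearly identical clients simulate any smooth dynamical system. FedAvg and FedProx have none of these failures at stable step sizes.

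## 1 Introduction

A common response to client drift is to tie local training to the broadcast model. FedProx (Li et al., 2020) measures the distance between parameters. FoRA (Anonymous, 2027), which trains a residual on top of frozen logits, measures the distance between logits on the client's own examples. Its fixed-tangent analysis bounds the functional drift within a round, uniformly in the number of local steps.

This paper studies what that reference does across rounds. An example that the frozen backbone classifies confidently contributes almost no task gradient, yet has full weight in the penalty. Such examples give each client its own geometry, which parameter averaging ignores. We determine when this mismatch changes the sign of the learning signal.

We make three contributions. First, we prove matching bounds on the margin that the reference requires, independent of the dimension and the number of clients. Second, we show that failure can take the form of complete misclassification or of arbitrary dynamics, although every local problem is convex. Third, we trace the failure to the choice of penalty: parameter distance requires no minimum margin, and neither does KL divergence under short local training.

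## 2 Related Work

### 2.1 Local Training on Convex Losses

Crawshaw et al. (2025) prove that unregularized local gradient descent fits separable logistic data for every positive margin, step size and number of local steps. We use their representation of a round as a positive combination of examples, together with the perceptron argument of Novikoff (1962). Charles and Konečný (2021) describe local training on quadratics by matrix polynomials, and Wang (2026) gives sharp bounds on the resulting fixed-point bias.

### 2.2 Client-Specific Preconditioning

Wang et al. (2021) show that client-specific preconditioners shift the limit of training, assuming contractive local maps. Liu (2026) expresses the bias as a covariance between preconditioners and gradients, and gives a nonstationary fixed point. Our upper bound extends this decomposition to whole local trajectories. In our setting all clients use plain gradient steps, and the data determine the preconditioners. We obtain a sharp threshold for learning, and failures that go beyond a shifted limit.

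### 2.3 Function-Space References and Complex Dynamics

Function-space penalties appear in Benjamin et al. (2019), and federated KL references in Yao et al. (2021). Charles and Rush (2021) exhibit closed orbits of the FedAvg vector field for nonconvex losses and ask about convex ones. Our examples are convex, but concern the regularized protocol. Embedding arbitrary dynamics in an attracting subspace follows the idea of Smale (1976) for competing species.

## 3 Background and Problem Setup

### 3.1 The Fixed-Tangent Protocol

We consider binary classification with the same residual Jacobian in all rounds. An example $\zeta=(x,b)$ consists of a label-signed feature $x$ and a label-signed frozen logit $b$. Its score is $b+x^\top w$, and it is classified correctly when the score is positive. Put
$$\ell(s)=\log(1+e^{-s}),\qquad \sigma(s)=-\ell'(s)=\frac1{1+e^s}.$$

Client $i$ has weight $p_i$ and a finitely supported distribution $\mathcal D_i$. Define
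$$F_i(w)=\mathbb E_{\mathcal D_i}\ell(b+x^\top w),\qquad A_i=\mathbb E_{\mathcal D_i}xx^\top .$$
Symbols without a client index refer to $\mathcal D=\sum_ip_i\mathcal D_i$.

The reference penalty for a displacement $d$ from the broadcast model $w$ is $\frac\lambda2d^\top A_id$. One round is therefore
$$d_i^0=0,\qquad d_i^{h+1}=d_i^h-\eta\big[\nabla F_i(w+d_i^h)+\lambda A_id_i^h\big],\qquad \Psi(w)=w+\sum_ip_id_i^H, \tag{1}$$
and $w^{t+1}=\Psi(w^t)$. This is full-batch, full-participation FoRA when only the adapters' output matrices are trained. The two-logit version reduces to Eq. 1 with parameters $(2\eta,\lambda/2)$.

### 3.2 Problem Formulation

Clients are **$\varepsilon$-similar** if $|\mathcal D_i(\zeta)-\mathcal D(\zeta)|\le\varepsilon\mathcal D(\zeta)$ for all $i$ and $\zeta$. An instance is **$\gamma$-separable**, for $\gamma>0$, if all features satisfy $|x|\le1$ and $x^\top w_\star\ge\gamma$ for some common unit vector $w_\star$.

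Throughout, we assume $\lambda>0$, $H\ge2$, $0<\eta\lambda\le1$, $0<\varepsilon\le1/2$ and $\operatorname{tr}A_i\le1$. These conditions imply the step-size condition of FoRA's drift bound. Set
$$\tau=\eta H,\qquad\theta=\eta\lambda H,\qquad \gamma_\star=\varepsilon^2\min\{\theta,\sqrt\theta\}.$$
We ask for which $\gamma$ Eq. 1 fits every $\gamma$-separable instance with $\varepsilon$-similar clients.

## 4 Mechanism of the Reversal

### 4.1 The Induced Preconditioner

With $Q_i=I-\eta\lambda A_i$, Eq. 1 unrolls to
$$d_i^h=-\eta\sum_{k<h}Q_i^{h-1-k}\nabla F_i(w+d_i^k). \tag{2}$$
When task gradients vary little within a round, the server thus moves by approximately $-\tau\sum_ip_iP_i\nabla F_i(w)$, where
$$P_i=\varphi(A_i),\qquad \varphi(a)=\frac1H\sum_{k<H}(1-\eta\lambda a)^k .$$
The matrix $P_i$ does not depend on the frozen logits. We call examples that shape $P_i$ but contribute negligible task gradient *anchors*.

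### 4.2 Mirror Pairs

Our constructions have two equally weighted clients $i=\pm1$ and parameters $w=(u,z)\in\mathbb R^n\times\mathbb R^n$. A *mirror pair* $[a,y,b]$ of mass $m$ consists of the two examples $((a,sy),b)$, $s=\pm1$. Client $i$ gives them weights $m(1+is\varepsilon)/2$.

Clients built from mirror pairs are $\varepsilon$-similar. The reflection $z\mapsto-z$ exchanges them, so $\Psi$ preserves $\{z=0\}$. Suppose that
$$P_i=\begin{pmatrix}P_{11}&iP_{12}\\ iP_{12}&P_{22}\end{pmatrix}\otimes I_n,$$
which is automatic for $n=1$. Averaging over $i$ shows that a pair contributes
$$\frac m2\sum_{s=\pm1}\sigma(b+a^\top u+sy^\top z)\,\Big(P_{11}a+\varepsilon P_{12}y,\ \ s(P_{22}y+\varepsilon P_{12}a)\Big) \tag{3}$$
to $-\frac12\sum_iP_i\nabla F_i(w)$.

Without the reference, $P_{12}=0$ and the pair pushes $u$ along its own feature $a$. With the reference, the choice of $y$ controls the direction of the push.

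## 5 Theoretical Analysis

We first locate the threshold, then describe two forms of failure, and finally compare other references. Proofs are in Appendix A.

**Theorem 1 (Margin law).** *There are absolute constants $c_0,C_0>0$ with the following properties.*

*(a) If $\gamma\ge C_0\gamma_\star$, then $F(w^t)=O(1/t)$ on every $\gamma$-separable instance with $\varepsilon$-similar clients, provided at least one of the following holds:*

- *$\tau\le c_0$, with $w^0$ arbitrary;*
- *$\gamma\ge5\theta$, with $w^0$ arbitrary;*
- *$\tau F(w^0)\le\min\{c_0,\theta\}$.*

*(b) If $\gamma\le\min\{\gamma_\star/60,1/2\}$, then for every $\Lambda>0$ there is a $\gamma$-separable instance with two $\varepsilon$-similar clients and four examples in $\mathbb R^2$ such that*
$$\liminf_{t\to\infty}F(w^t)\ge\Lambda\qquad\text{for every }w^0=uw_\star,\ u\ge0 .$$

*Remark.* The initializations in (b) include FoRA's zero initialization and models of arbitrarily small loss. The safe range is $\eta\lambda H\lesssim\max\{\gamma/\varepsilon^2,\gamma^2/\varepsilon^4\}$. Increasing $\lambda$ therefore tightens the within-round drift bound while shrinking the class of problems that the protocol is guaranteed to solve.

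**Theorem 2 (Complete reversal).** *For all admissible $\eta,\lambda,H,\varepsilon$, there are two $\varepsilon$-similar clients on four linearly separable examples in $\mathbb R^2$, with zero frozen logits, such that the following holds. From every $w^0$, we have $\liminf_tF(w^t)/t>0$, and $w^t$ misclassifies every example for all large $t$.*

*The same holds almost surely if each local step uses a fresh minibatch of fixed size drawn with replacement, if each round uses one uniformly chosen client, or both.*

*Remark.* Here the features are normalized only by $\operatorname{tr}A_i\le1$, and the anchors are rare examples of large norm. The result is consistent with FoRA's stationarity bound, whose error floor does not vanish with the number of rounds.

**Theorem 3 (Arbitrary dynamics).** *Fix admissible $\eta,\lambda,H,\varepsilon$, a smooth vector field $v$ on $\mathbb R^n$, a closed ball $\mathcal K$ and $\delta\in(0,1)$. There is $r_0>0$ such that, for all small $\rho>0$, some two $\varepsilon$-similar clients in $\mathbb R^{2n}$ have these properties:*

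1. *All features satisfy $|x|\le1$, and each $F_i$ is coercive with positive definite Hessian.*
2. *Put $(u,z)=\rho w$ and $\omega=\tau\rho^2$. For $u\in\mathcal K$ and $|z|\le r_0$, one round gives*
$$u^+=u+\omega\,v_\rho(u,z),\qquad \|v_\rho(\cdot,z)-v\|_{C^1(\mathcal K)}\le\delta,\qquad |z^+|\le(1-\omega)|z|.$$
3. *When $z=0$, examples of total mass $1-\delta$ have score $u_1$.*

**Corollary 4 (Oscillating and chaotic accuracy).** *For every $\delta>0$, there is such an instance in $\mathbb R^8$ on which, from $w^0=0$, the training accuracy is infinitely often at least $1-\delta$ and infinitely often at most $\delta$.*

*Two coordinates of this instance rotate and serve as a clock. For every infinite binary sequence, there is an initialization whose accuracy at the end of revolution $k$ is at least $1-\delta$ or at most $\delta$ according to bit $k$.*

**Proposition 5 (Other references).** *Allow arbitrary heterogeneity.*

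*(a) Replace $\lambda A_i$ in Eq. 1 by $\nu I$, where $\nu\ge0$ and $\eta(\nu+1/4)<1$. Then $T^{-1}\sum_{t<T}F(w^t)\to0$ on all linearly separable data. On the instances of Theorem 3, the iterates converge.*

*(b) Replace the penalty by $\lambda$ times the mean KL divergence from the broadcast prediction to the local prediction, and let $\tau(1+\lambda)\le1/6$. For every $\gamma>0$, the training error on a $\gamma$-separable instance, averaged over $T$ rounds, is $O(T^{-1/2})$.*

*Remark.* Part (a) covers FedAvg and FedProx by a standard argument. Part (b) shows that a function-space reference need not impose a margin threshold.

## 6 Conclusion

The squared-logit reference requires a margin of order $\varepsilon^2\min\{\theta,\sqrt\theta\}$, and it can reverse learning on convex problems that FedAvg solves. These are worst-case results for a fixed Jacobian. They do not show that reversal occurs in FoRA's experiments. For $\tau>c_0$ and $\gamma<5\theta$, our positive result covers only low-loss initializations, and the global threshold in that regime remains open.

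## A Proofs

### A.1 Notation and Preconditioner Estimates

Write $|v|_M=(v^\top Mv)^{1/2}$. The symbol $\lesssim$ hides absolute constants, and a bar denotes a $p_i$-weighted average. Set
$$\alpha=\eta\lambda,\qquad\mu=\min\{\theta,1\},\qquad W=I+\theta A,\qquad S_{i,k}=\frac1H\sum_{j<k}Q_i^j .$$
We use the elementary bounds
$$\sigma=1-e^{-\ell}\le\min\{1,\ell\},\qquad |\ell^{(k)}|\le\sigma\ \ (1\le k\le4),\qquad \sigma(s+s')\le e^{|s'|}\sigma(s). \tag{4}$$

**Lemma 6 (Induced preconditioners).**

*(a) $(I+\theta A_i)^{-1}\preceq P_i\preceq I$ and $W^{-1}\preceq\bar P\preceq I$.*

*(b) For $\varepsilon$-similar clients and $k\le H$,*
$$\|Q_i^k-Q^k\|\lesssim\varepsilon\mu,\qquad\|W^{1/2}(S_{i,k}-S_k)\|\lesssim\varepsilon\mu,\qquad\|W^{1/2}S_{i,k}\|\lesssim1 .$$

*(c) If $0\preceq B\preceq I$ is $2\times2$ with $B_{12}>0$, then $P=\varphi(B)$ satisfies*
$$-\frac{P_{12}}{P_{11}}\ge\frac{\theta B_{12}}{4(1+\theta B_{22})}.$$

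*Proof.* (a) We have $\theta a\varphi(a)=1-(1-\alpha a)^H$ and $(1-\alpha a)^H\le(1+\theta a)^{-1}$. These give the first claim. The second follows from operator convexity of the inverse.

(b) Similarity and Cauchy–Schwarz give
$$|u^\top(A_i-A)v|\le\varepsilon|u|_A|v|_A\le\sqrt2\,\varepsilon|u|_A|v|_{A_i}. \tag{5}$$
Apply this to each term of
$$Q^k-Q_i^k=\alpha\sum_{j<k}Q^j(A_i-A)Q_i^{k-1-j}.$$
We have $\alpha\sum_{j<k}AQ^{2j}\preceq I-Q^k\preceq\mu I$, and likewise for $A_i$. Cauchy–Schwarz over $j$ now gives the first bound.

Next, the identity $\theta A_iS_{i,k}=I-Q_i^k$ implies
$$W(S_{i,k}-S_k)=(S_{i,k}-S_k)-(Q_i^k-Q^k)-\theta(A_i-A)S_{i,k}.$$
Multiply on the left by $W^{-1/2}$. The first two terms have norm $\lesssim\varepsilon\mu$ by the first bound. So does the third, by Eq. 5, because $\theta AW^{-1}\preceq\mu I$ and $\theta A_iS_{i,k}^2\preceq\mu I$. The last claim follows from the second and $WS_k^2\preceq2I$.

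(c) Put $q=1-\alpha a$. Then $-\varphi'(a)$ is $\alpha(H-1)/2$ times the average of $q^{j+k}$ over the triangle $j,k\ge0$, $j+k\le H-2$. This triangle contains the largest terms of the square $0\le j,k<H$, whose average is $\varphi(a)^2$. Hence $(1/\varphi)'\ge\theta/4$.

Let $a_1>a_2$ be the eigenvalues of $B$. It follows that
$$D:=\frac{\varphi(a_2)-\varphi(a_1)}{a_1-a_2}\ge\frac\theta4\varphi(a_1)\varphi(a_2).$$
Since $P=\varphi(a_1)I+D(a_1I-B)$, we have $P_{12}=-DB_{12}$. Using (a) and $a_2\le B_{22}$,
$$\frac{P_{11}}D\le\frac{4(1+\theta a_2)}\theta+B_{22}-a_2\le\frac{4(1+\theta B_{22})}{\theta}.\qquad\square$$

### A.2 One-Round Expansion

Assume $\varepsilon$-similar clients and $|x|\le1$. At the broadcast model $w$, define
$$g=\nabla F(w),\qquad \Gamma=|g|_{\bar P},\qquad G=\mathbb E\,\sigma(b+x^\top w),$$
$$\pi(\zeta)=\sum_ip_i\frac{\mathcal D_i(\zeta)}{\mathcal D(\zeta)}\cdot\frac1H\sum_{h<H}\sigma\big(b+x^\top(w+d_i^h)\big).$$
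Eq. 2 gives $|d_i^h|\le\tau$. Hence $\pi(\zeta)/\sigma(b+x^\top w)\in[e^{-\tau},e^\tau]$.

**Lemma 7 (One round).** *There are absolute constants $c_0\in(0,1)$ and $C$ such that, if $\tau G\le c_0$, then*
$$\Big|\Psi(w)-w+\tau\sum_ip_iP_i\nabla F_i(w)\Big|\le C\tau^2G^2, \tag{6}$$
$$F(\Psi(w))\le F(w)-\frac\tau2\Gamma^2+C\tau\varepsilon^4(\mu+\tau G)^2G^2. \tag{7}$$
*If also $\tau,\theta\le1$, then*
$$\Psi(w)=w+\tau\bar P\big(\mathbb E[\pi x]+r\big),\qquad |r|\le C\theta G(\Gamma+\varepsilon^2). \tag{8}$$

*Proof.* Give sequences $y=(y^0,\dots,y^H)$ the norm
$$\|y\|=|y^0|+\sum_{h=1}^H|y^h-y^{h-1}|.$$
Every sequence is a sum of steps $v\mathbf 1_{h\ge k}$ whose sizes $|v|$ add up to $\|y\|$. In particular, the norm dominates the maximum and is submultiplicative on scalar sequences. Define
$$(\mathcal L_iy)^h=\frac1H\sum_{k<h}Q_i^{h-1-k}y^k,\qquad \mathcal N_i(d)^h=\nabla F_i(w+d^h).$$
With $y_i=\mathcal N_i(d_i)$, Eq. 2 reads $d_i=-\tau\mathcal L_iy_i$.

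*Step 1: the operators.* The map $\mathcal L_i$ sends a step to $S_{i,(h-k)_+}v$, whose increments are $Q_i^jv/H$. Lemma 6(b) therefore gives
$$\|\mathcal L_i\|\le1,\qquad \|\mathcal L_i-\mathcal L\|\lesssim\varepsilon\mu,$$
$$|(\mathcal L_iy)^H|_W\lesssim\|y\|,\qquad|((\mathcal L_i-\mathcal L)y)^H|_W\lesssim\varepsilon\mu\|y\|.$$
For the constant sequence $g$, Cauchy–Schwarz gives $\|\mathcal L_ig\|=H^{-1}\sum_{j<H}|Q_i^jg|\le|g|_{P_i}$. Thus $\|\bar{\mathcal L}g\|\le\Gamma$.

For $\|d\|\le1$ and $1\le k\le3$, Eq. 4 shows that the sequence $\ell^{(k)}(b+x^\top(w+d^h))$ has norm $\lesssim\sigma(b+x^\top w)$. On this unit ball, $\mathcal N_i$ and its first two derivatives therefore have norm $\lesssim G$. The difference $\mathcal N_i-\mathcal N$ and its derivative have norm $\lesssim\varepsilon G$.

*Step 2: individual trajectories.* Take $c_0\le1/10$. Within distance one of $w$, the gradient and Hessian of $F_i$ have norm at most $5G$. Induction in Eq. 2 gives $|d_i^h|\le5\tau G$. Then $\|d_i\|\le5\tau G(1+\|d_i\|)$, so $\|d_i\|\le10\tau G\le1$. Consequently $\|y_i-\nabla F_i(w)\|\lesssim\tau G^2$, which proves Eq. 6.

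For two clients, Step 1 gives
$$\|d_i-d_j\|\lesssim\tau\varepsilon G+\tau\|y_i-y_j\|,\qquad\|y_i-y_j\|\lesssim\varepsilon G+G\|d_i-d_j\|.$$
For small $c_0$, we conclude that $\|d_i-\bar d\|\lesssim\tau\varepsilon G$ and $\|y_i-\bar y\|\lesssim\varepsilon G$.

*Step 3: averaging cancels the terms of order $\varepsilon$.* Expand each $\mathcal N_i$ at $\bar d$ and average. The linear term equals $\sum_ip_i(D\mathcal N_i-D\mathcal N)(\bar d)[d_i-\bar d]$. Therefore
$$\|\bar y-\mathcal N(\bar d)\|\lesssim\tau\varepsilon^2G^2.$$
With $\tilde y=\bar y-g$, we also have the exact identity
$$-\bar d/\tau=\bar{\mathcal L}g+\bar{\mathcal L}\tilde y+\sum_ip_i(\mathcal L_i-\mathcal L)(y_i-\bar y). \tag{9}$$
These give $\|\tilde y\|\lesssim G\|\bar d\|+\tau\varepsilon^2G^2$ and $\|\bar d\|\lesssim\tau(\Gamma+\|\tilde y\|+\varepsilon^2G)$. For small $c_0$, it follows that
$$\|\tilde y\|\lesssim\tau G(\Gamma+\varepsilon^2G). \tag{10}$$

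*Step 4: the server update.* Evaluating Eq. 9 at $h=H$ yields
$$\Psi(w)-w=-\tau(\bar Pg+\beta),\qquad|\beta|_W\lesssim\tau G\Gamma+\varepsilon^2(\mu+\tau G)G.$$
Lemma 6(a) gives $|g^\top\beta|\le\Gamma|\beta|_W$ and $|\bar Pg|\le\Gamma$. By the Hessian bound,
$$F(\Psi(w))-F(w)\le-\tau\Gamma^2+\tau\Gamma|\beta|_W+3\tau^2G(\Gamma+|\beta|_W)^2.$$
Young's inequality proves Eq. 7 for small $c_0$.

Finally, $\mathbb E[\pi x]=-H^{-1}\sum_{h<H}\bar y^h$. At $h=H$, the sum of the first two terms of Eq. 9 differs from $-\bar P\,\mathbb E[\pi x]$ by
$$\frac1H\sum_{k<H}\sum_ip_i(Q_i^{H-1-k}-\bar P)\tilde y^k.$$
This has norm at most $\theta\|\tilde y\|$, since both matrices lie between $(1-\theta)I$ and $I$. The last term of Eq. 9 has norm $\lesssim\theta\varepsilon^2G$. Eq. 10 and $\|\bar P^{-1}\|\le2$ prove Eq. 8. $\square$

### A.3 Proof of the Margin Law

In this subsection, $O(\cdot)$ terms in $T$ may depend on the instance, the hyperparameters and $w^0$.

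**Lemma 8 (Perturbed perceptron).** *On a $\gamma$-separable instance, let*
$$w^{t+1}=w^t+\tau M(\mathbb E[\pi_tx]+r_t).$$
*Assume that $\frac12I\preceq M\preceq I$, that $r_t$ is bounded, and that $0\le\pi_t\le C'\sigma(b+x^\top w^t)$ for some constant $C'$. Put $Z_T=\sum_{t<T}\mathbb E\pi_t$ and $R_T=\sum_{t<T}|r_t|$. If $R_T\le\gamma Z_T/5+O(\sqrt T)$, then $Z_T=O(\sqrt T)$.*

*Proof.* Let $n_t=|w^t|_{M^{-1}}$. The function $s\mapsto s\,\sigma(b+s)$ is bounded above, so
$$n_{t+1}^2\le n_t^2+2\tau n_t|r_t|+O(1).$$
Summing and solving for $\max_{t\le T}n_t$ gives $n_T\le2\tau R_T+O(\sqrt T)$. On the other hand,
$$\sqrt2\,n_T\ge w_\star^\top M^{-1}w^T\ge\tau(\gamma Z_T-R_T)-O(1).$$
Hence $\gamma Z_T\le4R_T+O(\sqrt T)$, and the claim follows. $\square$

**Proof of Theorem 1(a).** Separability gives $|g|\ge\gamma G$. By Lemma 6(a),
$$\Gamma\ge\frac{\gamma G}{\sqrt{1+\theta}}\ge\frac{C_0\varepsilon^2\mu G}{\sqrt2}.$$
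For large $C_0$, Eq. 7 therefore implies
$$\tau G\le\min\{c_0,\theta\}\quad\Longrightarrow\quad F(\Psi(w))\le F(w)-\frac{\tau\gamma^2}{4(1+\theta)}G^2. \tag{11}$$
Suppose that the premise holds in all late rounds. Then $G_t\to0$. The support is finite, so all scores tend to infinity and $G_t/F(w^t)\to1$. Eq. 11 then gives $F(w^t)=O(1/t)$.

Since $G\le F$, the premise persists once $\tau F\le\min\{c_0,\theta\}$. This settles the third case. The premise also holds everywhere if $\tau\le c_0$ and $\theta\ge1$. In the remaining cases it suffices to prove $\sum_{t<T}G_t=o(T)$, because then $\liminf_tF(w^t)=0$.

Suppose $\tau\le c_0$ and $\theta<1$. Summing Eq. 7 gives
$$\sum_{t<T}\Gamma_t^2\lesssim F(w^0)/\tau+\varepsilon^4\sum_{t<T}G_t^2.$$
By Cauchy–Schwarz and $G_t\le1$, we get $\sum G_t\Gamma_t\lesssim\varepsilon^2\sum G_t+O(\sqrt T)$. Eq. 8 now gives $R_T\lesssim\theta\varepsilon^2Z_T+O(\sqrt T)$. For large $C_0$, Lemma 8 applies with $M=\bar P$.

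Suppose instead that $\gamma\ge5\theta$. Eq. 2 and $\|I-Q_i^k\|\le\theta$ give $\Psi(w)=w+\tau(\mathbb E[\pi x]+r)$ with $|r|\le\theta\,\mathbb E\pi$. Lemma 8 applies with $M=I$.

In both cases $\sum_{t<T}G_t\le e^\tau Z_T=O(\sqrt T)$. $\square$

**Proof of Theorem 1(b).** Take a signal pair $[\gamma,\frac12,0]$ of mass $m$ and an anchor pair $[\frac12,\frac1{2\sqrt{1+\theta}},b]$ of mass $1-m$. The instance is $\gamma$-separable with $w_\star=(1,0)$.

As $m\to0$, the off-diagonal entry of $A_{+1}$ tends to $\varepsilon/(4\sqrt{1+\theta})$, and its second diagonal entry tends to $1/(4(1+\theta))$. By Lemma 6(c),
$$\lim_{m\to0}\frac{-\varepsilon P_{12}}{2P_{11}}\ge\frac{\varepsilon^2\theta}{40\sqrt{1+\theta}}\ge\frac{\gamma_\star}{40\sqrt2}>\gamma .$$
Thus $k=-(P_{11}\gamma+\varepsilon P_{12}/2)$ has a positive limit, and it does not depend on $b$.

Put $U=\tau+\Lambda/(m\gamma)$. Since $\gamma\le1/2$, for all $u\ge-U$ we have
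$$\sigma(b+u/2)/\sigma(\gamma u)\le2e^{-b+U/2}.$$
Choose $b$ to make the right side at most $m^2$. At $w=(u,0)$ with $u\ge-U$, we then have $G\le2m\sigma(\gamma u)$. For small $m$, Eqs. 3 and 6 give
$$u^+=u-\tau m\,\sigma(\gamma u)\big(k+O(m)\big),$$
uniformly in $u$, $U$ and $b$.

Fix $m$ small enough that the bracket is bounded below by a positive constant. Then $u$ decreases at a uniformly positive rate on each bounded part of $[-U,\infty)$. Every round moves $u$ by at most $\tau$, so $u^t\le-U+\tau$ for all large $t$. At such points $F\ge m\gamma(U-\tau)=\Lambda$. $\square$

### A.4 Proof of Theorem 2

*Construction.* Put $\kappa=\varepsilon^2\theta/(64(1+\theta))$ and let $\rho$ be small. Take an anchor pair $[\rho^{-2},\rho^{-2},0]$ of mass $\rho^4/8$, and a signal pair $[\rho\kappa,\rho,0]$ with the remaining mass. The vector $(1,0)$ separates the data. Constants in $O(\cdot)$ below do not depend on $\rho$ or $w$. We have
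$$A_i=\frac18\begin{pmatrix}1&i\varepsilon\\ i\varepsilon&1\end{pmatrix}+O(\rho^2).$$
Let $P_{11},P_{12},P_{22}$ be the entries of $\lim_{\rho\to0}P_{+1}$. Then $P_{11}=P_{22}>|P_{12}|$, and Lemma 6(c) gives $-\varepsilon P_{12}\ge2\kappa P_{11}$. Hence
$$k_1=-(\kappa P_{11}+\varepsilon P_{12})>0,\qquad k_2=P_{22}+\varepsilon\kappa P_{12}>0.$$

*Mean update.* Let $\sigma_\pm=\sigma(\rho(\kappa u\pm z))$ and $J=\sigma_++\sigma_-$. If $\kappa u\le|z|$, then $J\ge1/2$. Otherwise each anchor has a larger score than the corresponding signal example. In both cases, $\sigma$ is at most $2J$ on the anchors. They therefore contribute $O(\rho^2J)$ to $\mathbb E_{\mathcal D_i}[\sigma|x|]$, while the signal contributes $O(\rho J)$.

Let hats denote minibatch quantities, including full batches as a special case. The local recursion gives
$$|d^{h+1}|\le\big(1+\eta(\lambda+1)\operatorname{tr}\hat A\big)|d^h|+\eta|\nabla\hat F(w)|.$$
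The minibatch is independent of $d^h$, so $\mathbb E|d^h|=O(\rho J(w))$. The same inequality gives the pathwise bound $|d^H|\le C_\rho J(w)$, for a constant $C_\rho$ that depends on $\rho$.

The function $J$ is $O(\rho)$-Lipschitz, and the signal gradient is $O(\rho^2)$-Lipschitz. Thus $\mathbb E\nabla F_i(w+d^h)$ equals client $i$'s signal gradient at $w$, up to $O(\rho^2J(w))$. By independence, Eq. 2 holds in expectation. Under either participation rule, Eq. 3 now yields
$$\mathbb E[w^{t+1}-w^t\mid w^t]=\frac{\tau\rho}2\big(-k_1J,\ k_2(\sigma_+-\sigma_-)\big)+O(\rho^2J). \tag{12}$$

*Long-run behavior.* Put $Z_t=\sum_{j<t}J(w^j)$. If $Z_t$ were bounded, the pathwise bound would make $w^t$ converge. Then $J(w^t)$ would have a positive limit, a contradiction. So $Z_t\to\infty$.

Let $M_t$ be the martingale part of $w^t$. Each coordinate has predictable quadratic variation at most $2C_\rho^2Z_t$. A square-integrable martingale converges almost surely where this variation stays finite, and is negligible relative to it elsewhere (Williams, 1991, §§12.13–12.14). Hence $M_t=o(Z_t)$ almost surely. Since $J\le2$, also $M_t=o(t)$.

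For small $\rho$, Eq. 12 gives $u^t\le u^0-\tau\rho k_1Z_t/4+o(Z_t)\to-\infty$. Therefore $J\ge1/2$ eventually, and
$$\limsup_tu^t/t\le-\tau\rho k_1/8.$$
The term $\sigma_+-\sigma_-$ has sign opposite to $z$. Summing Eq. 12 since the last round with $z\le0$, or since round zero if there is none, gives
$$z^t\le|z^0|+2C_\rho+O(\rho^2)t+2\max_{j\le t}|M_j|.$$
The same bound holds for $-z^t$. For small $\rho$, we conclude that $\limsup_t(\kappa u^t+|z^t|)/t<0$. Since $\kappa<1$, all four scores tend to $-\infty$ at least linearly. $\square$

### A.5 Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Divide mass $\delta/3$ equally among the $2n$ anchor pairs $[a,a,\rho^{-2}]$, where $a=\pm e_k/2$. Their features span $\mathbb R^{2n}$ and are closed under negation. This gives coercivity and positive definite Hessians.

All other pairs have the form $[\rho a,\rho y,b]$, with $a,y,b$ and the mass independent of $\rho$. Property 1 then holds for small $\rho$, and
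$$A_i=\frac\delta{12n}\begin{pmatrix}1&i\varepsilon\\ i\varepsilon&1\end{pmatrix}\otimes I_n+O(\rho^2).$$
The limit of $P_i$ has the form required in Section 4.2, with $P_{12}<0<P_{22}$ by Lemma 6.

Let $V=(V_1,V_2)$ be the sum of Eq. 3 over the non-anchor pairs, computed with this limit and the unscaled vectors $a,y$. For any $a$ and $c$, the choice
$$y=\frac{c-P_{11}a}{\varepsilon P_{12}}$$
makes a pair contribute exactly $m\,c\,\sigma(b+a^\top u)$ to $V_1(u,0)$. We use three groups of pairs.

- One pair has mass $1-\delta$, with $a=e_1$, $b=0$ and $c=0$. It gives property 3.
- Finite sums of ridge functions of a smooth, bounded, nonconstant activation are dense in $C^1(\mathcal K)$ (Hornik, 1991). Finitely many pairs of total mass $\delta/3$ therefore achieve $\|V_1(\cdot,0)-v\|_{C^1(\mathcal K)}\le\delta/4$.
- The remaining mass $\delta/3$ is divided equally among the $2n$ pairs with $a=0$, $b=0$ and $y=\pm Ye_k$. Their contributions to $V_1$ cancel. They add $-\delta P_{22}Y^2I/(12n)$ to $\partial_zV_2(u,0)$.

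Choose $Y$ large and then $r_0$ small. For $u\in\mathcal K$ and $|z|\le r_0$, the symmetric part of $\partial_zV_2$ is then at most $-3I$, and $\|V_1(\cdot,z)-v\|_{C^1(\mathcal K)}\le\delta/2$.

In the coordinates $\xi=\rho w$, Eq. 2 becomes
$$\xi_i^h=\xi-\eta\rho^2\sum_{k<h}Q_i^{h-1-k}\nabla f_i(\xi_i^k),\qquad f_i(\xi)=F_i(\xi/\rho).$$
The non-anchor part of $f_i$ does not depend on $\rho$. The anchor terms $\ell(\rho^{-2}+x^\top\xi/\rho)$ and their derivatives are exponentially small on compact sets. Induction on $h$ gives $\xi_i^h=\xi+O(\rho^2)$ in $C^1$ on compact sets. Substituting back gives, in the same norm,
$$\rho\Psi(\xi/\rho)=\xi+\omega\big(V(\xi)+O(\rho^2)\big).$$
For small $\rho$, this proves the claim about $u^+$ and gives $\|\partial_zz^+\|\le1-\omega$. Since $z^+=0$ when $z=0$, property 2 follows. $\square$

**Proof of Corollary 4.** We use the two-register clock of Branicky (1995). Choose a smooth $f:\mathbb R\to[-3,3]$ equal to $3$ on $[-4,-\frac52]\cup[-1,1]$ and to $-3$ on $\{-2\}\cup[2,4]$. Let $\chi\ge0$ be smooth and positive exactly on $(0,\infty)$. With $c=(1+u_3,u_4)$, define $v$ on $\mathbb R^4$ by
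$$\dot c=(1-|c|^2)c+(-c_2,c_1),$$
$$\dot u_2=L\chi(c_2)\big(f(u_1)-u_2\big),\qquad\dot u_1=L\chi(-c_2)(u_2-u_1).$$
Let $\Sigma=\{|u_1|,|u_2|\le4,\ |u_3|\le\frac12,\ u_4=0\}$.

From $\Sigma$, the clock $c$ completes a revolution in time $2\pi$. The first half moves $u_2$ toward $f(u_1)$ with $u_1$ fixed. The second half moves $u_1$ toward $u_2$ with $u_2$ fixed. For large $L$, the flow returns within $1/4$ of $(f(u_1),f(u_1),0,0)$.

Let $\mathcal K$ contain a unit neighborhood of these trajectories up to time $3\pi$. Apply Theorem 3, decreasing $\delta$ if necessary. Start with $z=0$ and interpolate the iterates linearly, allowing time $\omega$ per round. Inside $\mathcal K$, the velocity of this path differs from $v$ by at most $\delta+O(\omega)$.

For small $\delta$ and $\rho$, Grönwall's inequality shows that a path through $\Sigma$ has strictly increasing clock angle and returns to $\Sigma$ within $1/2$ of $(f(u_1),f(u_1),0,0)$. The values $Y_k$ of $u_1$ at successive returns are therefore defined for all $k$. They depend continuously on the initialization and satisfy
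$$|Y_{k+1}-f(Y_k)|\le\tfrac12.$$
From $w^0=0$, the values $Y_1,Y_2,\dots$ alternate between $[\frac52,\frac72]$ and $[-\frac72,-\frac52]$.

Now prescribe intervals $I_k\in\{[1,2],[-2,-1]\}$ and vary the initial $u_1$ over $I_0$, with the other coordinates zero. Suppose that $Y_k$ maps a compact interval onto $I_k$. On that interval, $Y_{k+1}$ takes a value at least $5/2$ and a value at most $-5/2$. So $Y_{k+1}$ maps some compact subinterval onto $I_{k+1}$. A point common to these nested intervals has $Y_k\in I_k$ for all $k$.

At the round nearest return $k$, we have $u_1=Y_k+O(\omega)$. Property 3 turns these signs into the stated accuracies. $\square$

### A.6 Proof of Proposition 5

(a) Put $\eta'=\eta/(1-\eta\nu)<4$. A local step from $w'$ is a convex combination of the broadcast model $w$ and $w'-\eta'\nabla F_i(w')$, with positive weight on the latter. Each $F_i$ is convex, nonnegative and $\frac14$-smooth, so $|\nabla F_i|^2\le F_i/2$. For every $v$, it follows that
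$$|w'-\eta'\nabla F_i(w')-v|^2\le|w'-v|^2-\eta'(2-\eta'/2)F_i(w')+2\eta'F_i(v).$$
Induction over local steps and averaging over clients give
$$|\Psi(w)-v|^2\le|w-v|^2-cF(w)+CF(v),$$
with $c,C>0$ independent of $w$ and $v$. On separable data, sum over rounds and let $F(v)\to0$.

On the instances of Theorem 3, this inequality and coercivity bound every orbit. Positive definite Hessians make $\Psi$ strictly decrease the distance between distinct points. Under such a map, an orbit with a convergent subsequence converges to the unique fixed point (Edelstein, 1962).

(b) The local gradient is now $(1+\lambda)\nabla F_i(w+d)-\lambda\nabla F_i(w)$. If $|d|\le1/(4(1+\lambda))$, Eq. 4 gives
$$(1+\lambda)\frac{\sigma(b+x^\top(w+d))}{\sigma(b+x^\top w)}-\lambda\in\Big[\frac12,\frac32\Big].$$
The next local step then has length at most $3\eta/2$. Since $3\tau/2\le1/(4(1+\lambda))$, the condition on $d$ persists throughout the round.

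The server update is therefore $\tau\,\mathbb E[\pi_tx]$ for coefficients with $\pi_t/\sigma\in[\frac12,\frac32]$. Lemma 8, with $M=I$ and $r_t=0$, gives $\sum_{t<T}G_t=O(\sqrt T)$. The training error in round $t$ is at most $2G_t$. $\square$
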